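\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Output-Feedback Synthesis Conditions for Dissipativity and $H_2$ Performance from Noisy Input-State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the two data-driven synthesis theorems of Kristovi\'c, Joki\'c and Lazar. The theorems decide when a full-order output-feedback controller achieves dissipativity or an $H_2$ bound, with a common quadratic certificate, for all discrete-time linear plants that explain a noisy input-state record. We keep the original matrix inequalities, controller formulas and assumptions: data of full row rank, a bounded quadratic noise model, a known disturbance matrix of full column rank, and a quadratic supply rate that is concave in the output. No S-lemma or related result is invoked. The scalar multiplier is constructed by maximizing the smaller root of a quadratic equation, and it works because a quadratic form that is nonnegative near one of its zeros is nonnegative everywhere. One sum-of-squares identity then gives both necessity and sufficiency.
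\end{abstract}

\section{INTRODUCTION}

In this paper, we revisit dynamic output-feedback synthesis for a discrete-time linear time-invariant (LTI) plant whose state and input matrices are known only through noisy data. In the setting of Section~\ref{sec:problem}, Kristovi\'c, Joki\'c and Lazar \cite[Thms.~IV.1 and IV.2]{KJL} characterized when one controller and one quadratic certificate establish dissipativity, or $H_2$ performance, for every plant consistent with the data. Their conditions are linear matrix inequalities once a scalar $\alpha$ is fixed. Our aim is a simpler proof of the same theorems.

The main difficulty is to show that a single $\alpha$ can replace the quantifier over plants. In \cite{KJL} this is delegated to the matrix S-lemma \cite{WCM}, \cite[Thm.~4.10]{WCET}. That lemma requires a particular format, so the proof isolates the unknown matrices by inverting a large block, applies the lemma, recenters the result and undoes the inversion. It uses four congruence transformations and an appendix on controller realizations. The later input-output result \cite{KJL2} follows the same plan, and \cite{KJL3} also rests on the matrix S-lemma. For state-feedback stabilization, Bisoffi, De Persis and Tesi \cite{BDT} take another route. They write the set of plants as a matrix ellipsoid, parametrize it by contractions, and apply Petersen's lemma \cite{Pet,PH}, which then carries the difficulty.

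Here we prove the existence of $\alpha$ directly, in one paragraph (Lemma~\ref{lem:alpha}). The argument needs no separation theorem, no convexity of a joint range and no separate treatment of noiseless data. It applies to the closed-loop quadratic form as it stands, so the transformations into and out of the S-lemma format disappear. What remains is to evaluate the quadratic form of the synthesis matrix once, in identity \eqref{eq:sos}. We need neither a parametrization by contractions nor a lemma on realizations. Apart from elementary linear algebra, we use only continuity and the compactness of the unit sphere.

Several ingredients are borrowed. The centered description of the set of plants appears in \cite{BDT,WCET}. Passing to a scalar inequality through a rank-one worst case is the strategy of Petersen \cite{Pet}; a related rank-one argument is used in \cite{HCW}. The statement of Lemma~\ref{lem:alpha} is classical, both in robust control \cite{PH} and for overdamped quadratic eigenvalue problems (see \cite{GHT}), and the two root functions in its proof go back to Duffin \cite{Duf}. The change of controller variables, with the usual perturbation that makes it invertible, comes from model-based synthesis \cite{SGC,MOS}. Our contribution is the local-to-global proof of Lemma~\ref{lem:alpha} and the direct derivation of the theorems from it. We have not seen that proof elsewhere, although so elementary an argument may have been noticed before.

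\subsubsection*{Notation}
All matrices are real. The operator $\col$ stacks its arguments, $\He(M):=M+M^\top$, and $\star$ marks a block determined by symmetry. The Euclidean norm is $|v|$, and $|v|_M:=(v^\top Mv)^{1/2}$ for $M\succeq0$. For a quadratic form $q$, we write $q\succ0$ if $q(v)>0$ for all $v\neq0$. Blocks of size zero are omitted.

\section{Preliminaries}

\subsection{Dissipativity}
Let $\xi^+=\tilde A\xi+\tilde Bw$, $z=\tilde C\xi+\tilde Dw$ be an LTI system, where $\xi^+$ is the next state. For symmetric $Q$ and $R$, define the supply rate
\[
s(w,z):=-w^\top Qw-2w^\top Sz-z^\top Rz .
\]
A symmetric matrix $P$ certifies strict dissipativity if
\begin{equation}\label{eq:diss}
P\succ0,\qquad \xi^\top P\xi+s(w,z)-(\xi^+)^\top P\xi^+>0\quad\text{for all }(\xi,w)\neq0 .
\end{equation}
This is \cite[(21)]{KJL}, written in terms of vectors. For $R\succeq0$ it implies stability, as one sees by taking $w=0$.

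\subsection{$H_2$ performance}
As in \cite[(31)]{KJL}, symmetric matrices $\bar P$ and $Z$ certify the $H_2$ level $\mu$ if
\begin{equation}\label{eq:h2}
\tr Z<\mu^2,\qquad
\begin{pmatrix}I&\tilde B^\top\\ \tilde B&\bar P-\tilde A\bar P\tilde A^\top\end{pmatrix}\succ0,\qquad
\begin{pmatrix}Z-\tilde D\tilde D^\top&\tilde C\bar P\\ \bar P\tilde C^\top&\bar P\end{pmatrix}\succ0 .
\end{equation}

\subsection{A lemma on quadratic forms}

\begin{lemma}\label{lem:alpha}
Let $q,f,g$ be quadratic forms on $\mathbb R^k$, with $f$ and $g$ nonnegative. Then
\begin{equation}\label{eq:disc}
q(v)>2\sqrt{f(v)g(v)}\quad\text{for all }v\neq0
\end{equation}
if and only if $q-\alpha f-\alpha^{-1}g\succ0$ for some $\alpha>0$.
\end{lemma}

\begin{proof}
The ``if'' part follows from $\alpha f+\alpha^{-1}g\geq2\sqrt{fg}$.

Assume \eqref{eq:disc}. By compactness of the unit sphere, it still holds for $f_\varepsilon:=f+\varepsilon|\cdot|^2$ and $g_\varepsilon:=g+\varepsilon|\cdot|^2$ with some $\varepsilon>0$. For $v\neq0$, the polynomial $f_\varepsilon(v)\tau^2-q(v)\tau+g_\varepsilon(v)$ therefore has two roots $0<\tau_-(v)<\tau_+(v)$. They are continuous in $v$ and invariant under scaling of $v$, so we can set
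\[
\alpha:=\max_{v\neq0}\tau_-(v)=\tau_-(v_0).
\]
The quadratic form $h:=q-\alpha f_\varepsilon-\alpha^{-1}g_\varepsilon$ vanishes at $v_0$. It is nonnegative near $v_0$, because there $\tau_-(v)\leq\alpha<\tau_+(v)$. Hence, for any $v$ and sufficiently small $\delta>0$,
\[
2\delta^2h(v)=h(v_0+\delta v)+h(v_0-\delta v)\geq0 .
\]
Thus $h\geq0$ everywhere, and $q-\alpha f-\alpha^{-1}g=h+\varepsilon(\alpha+\alpha^{-1})|\cdot|^2\succ0$.
\end{proof}

\section{Problem definition}\label{sec:problem}

\subsection{The plant}
The plant and the controller are
\begin{equation}\label{eq:loop}
\begin{aligned}
x^+&=Ax+B_1w+Bu, &\qquad x_c^+&=A_cx_c+B_cy,\\
z&=C_1x+D_1w+Eu, & u&=C_cx_c+D_cy,\\
y&=Cx+Fw,
\end{aligned}
\end{equation}
with $x,x_c\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^{m_w}$. From now on, $(\tilde A,\tilde B,\tilde C,\tilde D)$ denotes the closed loop from $w$ to $z$ with state $\xi=\col(x,x_c)$. In particular, $\tilde D=D_1+ED_cF$. We regard every signal in \eqref{eq:loop} as a linear function of $(\xi,w)$. Among these functions, only $x^+$ depends on $(A,B)$.

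\subsection{The data and the disturbance model}
The pair $(A,B)$ is unknown, and the other plant matrices are given. An experiment of length $N$ provides state samples $X_-,X_+\in\mathbb R^{n\times N}$ and input samples $U_-\in\mathbb R^{m\times N}$. A given symmetric matrix $\Phi$, with lower right $N\times N$ block $\Phi_{22}$, bounds the disturbance during the experiment. Let $\Sigma$ consist of the pairs $(A,B)$ for which some $W_-\in\mathbb R^{m_w\times N}$ satisfies
\begin{equation}\label{eq:data}
X_+=AX_-+BU_-+B_1W_-,\qquad
\begin{pmatrix}I&W_-\end{pmatrix}\Phi\begin{pmatrix}I&W_-\end{pmatrix}^\top\succeq0 .
\end{equation}
The following hypotheses of \cite{KJL} are in force throughout.

\begin{assumption}\label{ass}
The matrix $B_1$ has full column rank, $\col(X_-,U_-)$ has full row rank, $\Phi_{22}\prec0$, and $\Sigma\neq\emptyset$.
\end{assumption}

\subsection{The set of plants consistent with the data}
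Define
\[
H=(H_{ij})_{i,j=1}^3:=
\begin{pmatrix}B_1&X_+\\0&-X_-\\0&-U_-\end{pmatrix}\Phi
\begin{pmatrix}B_1&X_+\\0&-X_-\\0&-U_-\end{pmatrix}^{\!\top},\qquad
K:=-\begin{pmatrix}H_{22}&H_{23}\\H_{23}^\top&H_{33}\end{pmatrix}.
\]
Assumption~\ref{ass} gives $K\succ0$, so we may put
\begin{equation}\label{eq:center}
\begin{pmatrix}A_s&B_s\end{pmatrix}:=\begin{pmatrix}H_{12}&H_{13}\end{pmatrix}K^{-1},\qquad
G:=\begin{pmatrix}I&A_s&B_s\end{pmatrix}H\begin{pmatrix}I&A_s&B_s\end{pmatrix}^\top .
\end{equation}
For a pair $(A,B)$, write $\theta:=\begin{pmatrix}A-A_s&B-B_s\end{pmatrix}$.

\begin{lemma}\label{lem:set}
We have $\Sigma=\{(A,B)\mid\theta K\theta^\top\preceq G\}$ and $G\succeq0$. For all $\lambda\in\mathbb R^n$ and $\rho\in\mathbb R^{n+m}$,
\begin{equation}\label{eq:worst}
\min_{(A,B)\in\Sigma}\lambda^\top\theta\rho=-|\lambda|_G\,|\rho|_{K^{-1}} .
\end{equation}
\end{lemma}

\begin{proof}
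Let $L:=X_+-AX_--BU_-$. Completing the square gives
\[
\begin{pmatrix}B_1&L\end{pmatrix}\Phi\begin{pmatrix}B_1&L\end{pmatrix}^\top
=\begin{pmatrix}I&A&B\end{pmatrix}H\begin{pmatrix}I&A&B\end{pmatrix}^\top
=G-\theta K\theta^\top .
\]
If this matrix is positive semidefinite, then $B_1^\top c=0$ implies $c^\top L\Phi_{22}L^\top c\geq0$ and hence $L^\top c=0$. So $L=B_1W_-$ for some $W_-$. Whenever $L=B_1W_-$, semidefiniteness of the matrix is equivalent to the inequality in \eqref{eq:data}, since $B_1^\top$ is onto. This proves the description of $\Sigma$, and $G\succeq0$ follows from $\Sigma\neq\emptyset$.

Put $\kappa:=|\lambda|_G|\rho|_{K^{-1}}$. On $\Sigma$, the Cauchy--Schwarz inequality gives $|\lambda^\top\theta\rho|\leq|\theta^\top\lambda|_K|\rho|_{K^{-1}}\leq\kappa$, which settles the case $\kappa=0$. Otherwise, $\theta=-\kappa^{-1}G\lambda\rho^\top K^{-1}$ attains the value $-\kappa$. It is admissible because $\theta K\theta^\top=G\lambda\lambda^\top G/|\lambda|_G^2\preceq G$, again by Cauchy--Schwarz.
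\end{proof}

Fix any factorization $G=\Xi\Lambda\Xi^\top$ with $\Lambda\succ0$. The factors may be empty if $G=0$.

\subsection{The control problem}
\begin{problem}\label{prob}
Find a controller in \eqref{eq:loop} together with
\begin{enumerate}
\item[a)] a symmetric $P$ such that \eqref{eq:diss} holds for all $(A,B)\in\Sigma$; or
\item[b)] symmetric $\bar P$ and $Z$ such that \eqref{eq:h2} holds for all $(A,B)\in\Sigma$.
\end{enumerate}
\end{problem}
As in \cite{KJL}, the certificate is common to all plants in $\Sigma$.

\section{Controller synthesis}

Let $R\succeq0$ and fix any factorization $R=T\tilde RT^\top$ with $\tilde R\succ0$. The \emph{synthesis variables} are symmetric $X,Y\in\mathbb R^{n\times n}$ and matrices $\tilde A_c,\tilde B_c,\tilde C_c,D_c$ of the same sizes as the controller matrices. Abbreviate
\[
\mathbf X:=\begin{pmatrix}X&I\\I&Y\end{pmatrix},\quad
\mathbf C:=\begin{pmatrix}C_1+ED_cC&C_1Y+E\tilde C_c\end{pmatrix},\quad
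J:=\begin{pmatrix}H_{12}&H_{13}\end{pmatrix}-\begin{pmatrix}A_s&B_s\end{pmatrix}K .
\]
With some adjacent blocks merged, the matrices of \cite[(CS)]{KJL} are
\begin{gather*}
\Pi:=\begin{pmatrix}\Pi_{11}&\Pi_{12}\\\Pi_{12}^\top&\Pi_{22}\end{pmatrix},\qquad
\Pi_{11}:=\begin{pmatrix}
\mathbf X&\star&\star\\
-S\mathbf C&-Q-\He(S\tilde D)&\star\\
T^\top\mathbf C&T^\top\tilde D&\tilde R^{-1}
\end{pmatrix},\\
\Pi_{12}^\top:=\begin{pmatrix}
A_s+B_sD_cC&A_sY+B_s\tilde C_c&B_1+B_sD_cF&0\\
XA_s+\tilde B_cC&\tilde A_c&XB_1+\tilde B_cF&0\\
I&Y&0&0\\
D_cC&\tilde C_c&D_cF&0\\
0&0&0&0
\end{pmatrix},\\
\Pi_{22}:=\begin{pmatrix}
Y&I&-\alpha J&\alpha\Xi\\
I&X&-\alpha XJ&\alpha X\Xi\\
\star&\star&\alpha K&0\\
\star&\star&\star&\alpha\Lambda^{-1}
\end{pmatrix},\qquad
\Delta:=\begin{pmatrix}I&\tilde D^\top&0\\\star&Z&\mathbf C\\\star&\star&\mathbf X\end{pmatrix}.
\end{gather*}
By \eqref{eq:center}, $J=0$. It is displayed only for comparison with \cite{KJL} and for Remark~\ref{rem}.

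\begin{theorem}[{\cite[Thm.~IV.1]{KJL}}]\label{thm:diss}
Under Assumption~\ref{ass} and with $R\succeq0$, the following are equivalent:
\begin{enumerate}
\item[i)] Problem~\ref{prob}a has a solution.
\item[ii)] $\Pi\succ0$ for some $\alpha\in\mathbb R$ and some synthesis variables.
\end{enumerate}
If ii) holds, then $I-XY$ is invertible. For any square $U,V$ with $UV^\top=I-XY$, a controller solving the problem is given by $D_c$ and
\begin{equation}\label{eq:rec}
\begin{gathered}
B_c=U^{-1}(\tilde B_c-XB_sD_c),\qquad C_c=(\tilde C_c-D_cCY)V^{-\top},\\
A_c=U^{-1}\bigl(\tilde A_c-X(A_sY+B_s\tilde C_c)-UB_cCY\bigr)V^{-\top}.
\end{gathered}
\end{equation}
In particular, either $U$ or $V$ may be chosen as an arbitrary invertible matrix.
\end{theorem}

\begin{proof}
Step 1 replaces the family of plants by one quadratic form, and Step 2 relates that form to $\Pi$. Steps 3 and 4 read off the two implications.

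\medskip\noindent\emph{Step 1.}
Fix a controller and a symmetric $P$. With an extra variable $\zeta\in\mathbb R^{2n}$, define the quadratic form
\[
q_{A,B}(\xi,w,\zeta):=\xi^\top P\xi+s(w,z)+2\zeta^\top P\xi^++\zeta^\top P\zeta .
\]
It is the form in \eqref{eq:diss} plus $(\zeta+\xi^+)^\top P(\zeta+\xi^+)$. Since $\zeta$ is free, the two conditions in \eqref{eq:diss} together are equivalent to $q_{A,B}\succ0$. Put
\[
q:=q_{A_s,B_s},\qquad\lambda:=\begin{pmatrix}I_n&0\end{pmatrix}P\zeta,\qquad\rho:=\col(x,u).
\]
Then $q_{A,B}=q+2\lambda^\top\theta\rho$, whose pointwise minimum over $\Sigma$ is $q-2|\lambda|_G|\rho|_{K^{-1}}$ by \eqref{eq:worst}. By Lemma~\ref{lem:alpha}, \eqref{eq:diss} holds on all of $\Sigma$ if and only if, for some $\alpha>0$,
\begin{equation}\label{eq:qalpha}
q_\alpha:=q-\alpha|\lambda|_G^2-\alpha^{-1}|\rho|_{K^{-1}}^2\succ0 .
\end{equation}

\medskip\noindent\emph{Step 2.}
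Say that the controller and $P$ \emph{match} the synthesis variables if they share $D_c$ and, for some invertible $U$ and $V$,
\begin{gather}
P\Omega=\begin{pmatrix}X&I\\U^\top&0\end{pmatrix},\qquad\text{where }\ \Omega:=\begin{pmatrix}I&Y\\0&V^\top\end{pmatrix},\label{eq:m1}\\
\begin{gathered}
\tilde B_c=XB_sD_c+UB_c,\qquad\tilde C_c=D_cCY+C_cV^\top,\\
\tilde A_c=X(A_sY+B_s\tilde C_c)+U(B_cCY+A_cV^\top).
\end{gathered}\label{eq:m2}
\end{gather}
Suppose that they match and that $\alpha>0$. By \eqref{eq:m1} and symmetry, $\Omega^\top P\Omega=\mathbf X$. Introduce coordinates $a=\col(a_1,a_2)$ and $b=\col(b_1,b_2)$ through the invertible substitution
\[
\xi=\Omega\col(a_1,a_2),\qquad\zeta=\Omega\col(b_2,b_1).
\]
Then $\lambda=b_1+Xb_2$ and $P\zeta=\col(\lambda,U^\top b_2)$. With $y_0:=Ca_1+Fw$, the signals \eqref{eq:loop} for the plant $(A_s,B_s)$ satisfy
\begin{gather*}
x=a_1+Ya_2,\quad x_c=V^\top a_2,\quad y=y_0+CYa_2,\quad u=D_cy_0+\tilde C_ca_2,\\
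z=\mathbf Ca+\tilde Dw,\qquad Xx^++Ux_c^+=X(A_sa_1+B_1w)+\tilde B_cy_0+\tilde A_ca_2 .
\end{gather*}
Write an arbitrary vector as $\nu=\col(\nu_1,\nu_2)$, where $\nu_1=\col(a,w,r)$ and $\nu_2=\col(b,\sigma,e)$ are partitioned according to $\Pi_{11}$ and $\Pi_{22}$. The formulas above give $\Pi_{12}^\top\nu_1=\col(x^+,Xx^++Ux_c^+,x,u,0)$ and
\begin{align*}
\nu_1^\top\Pi_{11}\nu_1&=\xi^\top P\xi-w^\top Qw-2w^\top Sz+2r^\top T^\top z+|r|_{\tilde R^{-1}}^2,\\
2\nu_2^\top\Pi_{12}^\top\nu_1&=2\zeta^\top P\xi^++2\sigma^\top\rho,\\
\nu_2^\top\Pi_{22}\nu_2&=\zeta^\top P\zeta+\alpha|\sigma|_K^2+2\alpha\lambda^\top\Xi e+\alpha|e|_{\Lambda^{-1}}^2 .
\end{align*}
Adding these lines and completing the squares in $r$, $\sigma$ and $e$ yields
\begin{equation}\label{eq:sos}
\nu^\top\Pi\nu=q_\alpha(\xi,w,\zeta)+|r+\tilde RT^\top z|_{\tilde R^{-1}}^2
+\alpha|\sigma+\alpha^{-1}K^{-1}\rho|_K^2+\alpha|e+\Lambda\Xi^\top\lambda|_{\Lambda^{-1}}^2 .
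\end{equation}
Since $r$, $\sigma$ and $e$ are free, $\Pi\succ0$ if and only if $q_\alpha\succ0$.

\medskip\noindent\emph{Step 3.}
Assume i), take $\alpha$ from Step 1, and write $P=\left(\begin{smallmatrix}X&U\\U^\top&M\end{smallmatrix}\right)$. The conditions $P\succ0$ and $q_\alpha\succ0$ are open in $P$, so after adding a small multiple of $I$ to $U$ we may assume that $U$ is invertible. Let $\col(Y,V^\top)$ be the first block column of $P^{-1}$. Then \eqref{eq:m1} holds, $Y\succ0$, and $MV^\top=-U^\top Y$ shows that $V$ is invertible. Define $\tilde A_c,\tilde B_c,\tilde C_c$ by \eqref{eq:m2}. Step 2 gives $\Pi\succ0$.

\medskip\noindent\emph{Step 4.}
Assume ii). The diagonal blocks $\alpha K$ and $\mathbf X$ of $\Pi$ are positive definite. Hence $\alpha>0$, and $I-XY=-(X-Y^{-1})Y$ is invertible. Given square $U,V$ with $UV^\top=I-XY$, set $P:=\Omega^{-\top}\mathbf X\Omega^{-1}\succ0$. Then \eqref{eq:m1} holds because $\Omega^\top\left(\begin{smallmatrix}X&I\\U^\top&0\end{smallmatrix}\right)=\mathbf X$, and \eqref{eq:rec} is \eqref{eq:m2} solved for the controller. Step 2 gives $q_\alpha\succ0$, and Step 1 gives i).
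\end{proof}

For $H_2$ performance we take $s(w,z)=|w|^2$. The choice $S=0$ that this entails is implicit in \cite{KJL}.

\begin{theorem}[{\cite[Thm.~IV.2]{KJL}}]\label{thm:h2}
Let Assumption~\ref{ass} hold, let $Q=-I$, $S=0$, $R=0$, and omit the block row and column of $\tilde R^{-1}$ from $\Pi$. The following are equivalent:
\begin{enumerate}
\item[i)] Problem~\ref{prob}b has a solution.
\item[ii)] $\tr Z<\mu^2$, $\Pi\succ0$ and $\Delta\succ0$ for some $\alpha\in\mathbb R$, symmetric $Z$ and synthesis variables.
\end{enumerate}
A controller is recovered from ii) as in Theorem~\ref{thm:diss}.
\end{theorem}

\begin{proof}
Condition \eqref{eq:h2} forces $\bar P\succ0$, so we may write $\bar P=P^{-1}$ with $P\succ0$. Consider $q_{A,B}$ and the form
\[
d(\xi,w,\eta):=|\xi|_P^2+|w|^2+2\eta^\top z+\eta^\top Z\eta ,
\]
which does not depend on $(A,B)$. Both are strictly convex in $(\xi,w)$, and their minima over $(\xi,w)$ are
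\[
(P\zeta)^\top(\bar P-\tilde A\bar P\tilde A^\top-\tilde B\tilde B^\top)P\zeta
\qquad\text{and}\qquad
\eta^\top(Z-\tilde C\bar P\tilde C^\top-\tilde D\tilde D^\top)\eta .
\]
The middle factors are Schur complements of the two matrices in \eqref{eq:h2}. Thus \eqref{eq:h2} says that $\tr Z<\mu^2$, $q_{A,B}\succ0$ and $d\succ0$. In the coordinates of Step 2, $d$ is the quadratic form of $\Delta$ at $\col(w,\eta,a)$, so for matching variables $d\succ0$ is equivalent to $\Delta\succ0$. Steps 1--4 now apply, with the perturbation in Step 3 taken small enough to preserve $d\succ0$ as well.
\end{proof}

\begin{remark}\label{rem}
It is mentioned in \cite[Rem.~IV.3]{KJL} that other members of $\Sigma$ can serve as the nominal pair. The proof covers this variant too. Use any $(A,B)\in\Sigma$, with deviation $\theta$, in place of $(A_s,B_s)$ in $J$, $\Pi$, \eqref{eq:rec} and \eqref{eq:m2}, and factor $\Xi\Lambda\Xi^\top=G-\theta K\theta^\top$. Then $J=-\theta K$ contributes the extra term $2\alpha\lambda^\top\theta K\sigma$ in Step 2. The square in $\sigma$ in \eqref{eq:sos} now contains $\rho+\alpha K\theta^\top\lambda$ in place of $\rho$, and the first term is
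\[
q+2\lambda^\top\theta\rho-\alpha\lambda^\top(G-\theta K\theta^\top)\lambda-\alpha^{-1}|\rho+\alpha K\theta^\top\lambda|_{K^{-1}}^2=q_\alpha ,
\]
as before. The other steps are unchanged.
\end{remark}

\section{EXAMPLE}

A scalar case illustrates the test \eqref{eq:qalpha}. Let $B_1=1$, $z=y=x$ and $s(w,z)=\gamma^2w^2-z^2$ with $\gamma>0$. Take $X_-=\begin{pmatrix}1&0\end{pmatrix}$, $U_-=X_+=\begin{pmatrix}0&1\end{pmatrix}$ and $\Phi=\diag(\tfrac14,-I_2)$. Then $K=I_2$, $(A_s,B_s)=(0,1)$ and $G=\tfrac14$, so $\Sigma$ is the disc $A^2+(B-1)^2\leq\tfrac14$. For the zero controller and $P=\diag(2,1)$ we have $\lambda=2\zeta_1$ and
\[
q_\alpha=(1-\alpha^{-1})x^2+\gamma^2w^2+2\lambda w+\tfrac14(2-\alpha)\lambda^2+x_c^2+\zeta_2^2 .
\]
For $\alpha>0$, this form is positive definite exactly when $1<\alpha<2-4/\gamma^2$. Such an $\alpha$ exists if and only if $\gamma>2$. This agrees with the worst-case $H_\infty$ norm of the loop, which is $\max_{|A|\leq1/2}(1-|A|)^{-1}=2$.

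\section{CONCLUSIONS}

We have reproved both synthesis theorems of \cite{KJL}, including the controller formulas, under their original assumptions. The Cauchy--Schwarz inequality identifies the worst plant for each vector, a maximum over the unit sphere supplies one multiplier for all vectors, and identity \eqref{eq:sos} turns the resulting condition into the synthesis inequality.

\end{document}
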